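# Determining the Order of Hidden Markov Models and the Rank of Observable Operator Models — Consistency of BIC and Minimal Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) and the more general observable operator models (OOMs) describe discrete-valued stochastic processes by products of matrices. The size of these matrices must be chosen from data, commonly by a penalized likelihood such as the Bayesian information criterion (BIC). Oversized models are not identifiable, so the classical justification of this criterion fails, and its consistency for HMMs has been an open problem.

We prove that BIC almost surely recovers the order of every stationary ergodic HMM process over a finite alphabet, with no prior bound on the order and no positivity or rank assumption. The main step is to show that surplus hidden states gain only $O(\log\log n)$ in log-likelihood on a sample of length $n$. This rate is optimal, and it identifies $\log\log n$ as the minimal order of a consistent penalty. For OOMs, in contrast, we show that a penalty of order $\log n$ is both sufficient and necessary.

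**Keywords:** hidden Markov models, observable operator models, order estimation, Bayesian information criterion, law of the iterated logarithm

## 1. Introduction

Hidden Markov models (HMMs) and observable operator models (OOMs) (Jaeger, 2000) are both instances of multiplicity automata. Thon and Jaeger (2015) organize the learning of such models into a short list of design choices. One of these is the model dimension, which they single out as crucial but poorly understood (their Section 4.3). The numerical rank of an empirical Hankel matrix gives conservative estimates, and for an HMM this rank can be smaller than the required number of states even with infinite data. The alternative is to compare likelihoods, which requires knowing how much likelihood a model gains merely by being too large.

For Markov chains this is well understood. The Bayesian information criterion (BIC) of Schwarz (1978) is strongly consistent without a bound on the order (Csiszár and Shields, 2000), and the minimal penalty is of order $\log\log n$ (Finesso, 1990; van Handel, 2011). Gassiat and van Handel (2013) obtained the same minimal order for location mixtures with independent observations.

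For HMMs, the likelihood ratio of an oversized model diverges (Gassiat and Keribin, 2000), and the known upper bounds come from universal coding and are of order $\log n$ (Finesso, 1990; Kieffer, 1993; Liu and Narayan, 1994). The closest earlier result is due to Gassiat and Boucheron (2003). They prove strong consistency without a prior bound for a penalty of order $k^3\log n$ on $k$ states, whereas BIC charges about $\frac12k^2\log n$. Under additional regularity assumptions, consistency is also known for least squares and spectral estimators (Lehéricy, 2019) and for marginal likelihoods (Chen et al., 2025); see also Khalil and Leung (2026) on overparameterized models. To our knowledge, the consistency of BIC and the true growth rate of the likelihood ratio have remained open, even under a prior bound on the order (cf. Cappé et al., 2005, Chapter 15; van Handel, 2011).

In this paper we settle both questions for finite alphabets, and we show that the growth rate separates HMMs from OOMs.

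In Section 2 we collect some facts on polynomials and attach to each $k$-state model a list of $k$ time scales. At the $r$-th scale, products of its operators along the data lose their $r$-th singular value.

Section 3 contains the main argument. Passing through these scales one at a time, we cut the parameter space into $(\log n)^{O(1)}$ cells on which the likelihood ratio is essentially a polynomial of degree $(\log n)^{O(1)}$. It follows that the maximal log-likelihood ratio is almost surely $O(\log\log n)$ for every true HMM (Theorem 9).

In Section 4 we turn to model selection. We show that $\log\log n$ is the minimal order of a penalty for HMMs (Theorem 11) and that BIC is strongly consistent without a prior bound (Theorem 12). For OOMs the minimal order is $\log n$, since a three-dimensional OOM already overfits a fair coin by that amount (Theorem 13).

### 1.1 Notation

Let $\Sigma$ be an alphabet of $m\ge2$ symbols. We identify a stochastic process with the function $f:\Sigma^*\to[0,1]$ giving the probabilities of initial words, and write $f(y|x)=f(xy)/f(x)$. The *rank* of $f$ is the rank of the matrix $[f(xy)]_{x,y}$. The set $\mathcal O_d$ of processes of rank at most $d$ consists of the processes that have a $d$-dimensional OOM representation $f(z_1\cdots z_n)=\sigma\tau_{z_n}\cdots\tau_{z_1}\omega$ (see Thon and Jaeger, 2015, Section 2).

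An HMM with $k$ states consists of a row-stochastic matrix $P$, a distribution on $\Sigma$ for each state (its *emission row*), and an arbitrary initial distribution $\pi$. Let $E_z$ be the diagonal matrix of the probabilities of emitting $z$, and put $A_z=E_zP$ and $A_{z_1\cdots z_n}=A_{z_1}\cdots A_{z_n}$. The word $x$ then has probability $\pi A_x\mathbf 1$. These processes form a set $\mathcal H_k\subset\mathcal H_{k+1}$, and the *order* of $f$ is the least $k$ with $f\in\mathcal H_k$.

By the ergodic theorem for Markov chains, the word frequencies in the output of an HMM converge almost surely to the stationary process of the closed communicating class that the hidden chain enters. In particular, a stationary ergodic HMM process is generated by an HMM with irreducible $P$.

The data $X_1,X_2,\dots$ are drawn from $f$. For a set $\mathcal C$ of processes let
$$\mathrm{LR}_n(\mathcal C)=\sup_{g\in\mathcal C}\frac{g(X_1\cdots X_n)}{f(X_1\cdots X_n)}.$$

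For a matrix $M$, let $|M|$ be the sum of the absolute values of its entries, and let $\|M\|=\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be its singular values. The matrix $\wedge^rM$ of $r\times r$ minors is multiplicative in $M$ and has norm $\sigma_1\cdots\sigma_r$. We write $M[I,J]$ for a submatrix, with a dot standing for all indices. Logarithms are natural.

## 2. Basic Properties of Likelihood Ratios

We first record three elementary tools and then introduce the time scales of a model.

### 2.1 Polynomials and Products

**Lemma 1** *Let $V$ be an $N$-dimensional space of bounded functions on a set $K$. There are $\theta_1,\dots,\theta_N\in K$ and $\lambda_1,\dots,\lambda_N\in V$ with $|\lambda_j|\le2$ such that $v=\sum_jv(\theta_j)\lambda_j$ for all $v\in V$. In particular, $\sup_K|v|\le2\sum_j|v(\theta_j)|$.*

**Proof** Take a basis $v_1,\dots,v_N$, choose points for which $|\det[v_i(\theta_j)]|$ is at least half its supremum, and apply Cramer's rule. ■

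If $K\subset\mathbb R^D$ is bounded and $V$ consists of the polynomials of degree at most $q$, we call these points the *$q$-nodes* of $K$. There are at most $(q+1)^D$ of them.

**Lemma 2** *Let $K\subset\mathbb R^D$ be bounded, $q\ge2$ and $\eta\le1$. Then $K$ can be partitioned into $(q/\eta)^{O(1)}$ cells, with exponent depending only on $D$, such that every polynomial $v$ of degree at most $q$ varies by at most $\eta\sup_K|v|$ on each cell.*

**Proof** With the notation of Lemma 1, partition $K$ according to the integers $\lfloor N\lambda_j/\eta\rfloor$. This gives the bound on the variation. A cell is determined by the signs of $s=O(N^2/\eta)$ polynomials of degree at most $q$. By the theorem of Warren (1968), in the form given by Pollack and Roy (1993), $s\ge D$ such polynomials have at most $(8eqs/D)^D$ sign vectors. ■

**Lemma 3** *Suppose that all products of consecutive factors from $M_1,\dots,M_h$ have norm at most $R\ge1$, and that $\sum_a\|\tilde M_a-M_a\|\le\epsilon\le1/(2R)$. Then replacing each $M_a$ by $\tilde M_a$ changes these products by at most $2R^2\epsilon$.*

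**Proof** Expand in the differences. The terms containing $j\ge1$ differences contribute at most $R^{j+1}\epsilon^j$. ■

### 2.2 Time Scales

Until the end of Section 3.2, let $f$ be generated by a fixed irreducible HMM with $\ell$ states. Let $f^i$ be the process started in hidden state $i$, and put $\mu=\sum_if^i$. Every conditional law of $f$ or of $f^i$ is a mixture of the $f^j$. Hence $f(y|x)\le\mu(y)$ and $\mu(xy)\le\mu(x)\mu(y)$.

The competing models are given by a bounded set $\Theta\subset\mathbb R^D$ and nonnegative $k\times k$ matrices $A_z(\theta)$, affine in $\theta$, whose sum over $z$ is row-stochastic. All $k$-state HMMs are covered by taking the $D=mk^2$ entries of the $A_z$ as parameters. For $s\le t$ define
$$M_{s,t}(\theta)=\frac{A_{X_{s+1}\cdots X_t}(\theta)}{f(X_{s+1}\cdots X_t\mid X_1\cdots X_s)}.$$
Then $M_{s,t}M_{t,u}=M_{s,u}$, and $|M_{0,n}|$ bounds the likelihood ratio for every initial distribution. As a function of $t$, the quantity $|M_{s,t}|$ is a nonnegative supermartingale starting at $k$. Thus, for fixed $\theta$ and any stopping time $s$,
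$$\Pr\Big[\sup_{t\ge s}|M_{s,t}|>B\ \Big|\ X_1,\dots,X_s\Big]\le k/B.\tag{1}$$
Since $|M_{s,t}|$ is a polynomial of degree at most $t-s$, Lemma 1 also gives
$$\mathbb E\sup_{\theta\in\Theta}|M_{s,t}(\theta)|\le2k(n+1)^D\qquad(t-s\le n).\tag{2}$$
Our goal is to replace this power of $n$ by a power of $\log n$, outside an unlikely event.

**Definition 4** *For $r\ge1$ let*
$$a_r(\theta,T)=\sum_{y\in\Sigma^T}\|\wedge^rA_y(\theta)\|^{1/(2r)}\mu(y)^{1/2}.$$
*Given a sample length $n$, the $r$-th* time scale *$T_r(\theta)$ is the least $T\in\{1,2,4,\dots\}$ such that $T\ge n$ or $a_r(\theta,T)\le\frac12$.*

Note that $T_{k+1}=1$. The function $a_r$ is submultiplicative in $T$, and the Cauchy–Schwarz inequality gives $a_r\le\sqrt{k\ell}$. Moreover,
$$\mathbb E\,\|\wedge^rM_{s,t}\|^{1/(2r)}\le a_r(\theta,t-s).\tag{3}$$

The following conventions also hold until the end of Section 3.2. We fix $n$, an integer $1\le\rho\le k$, and an integer $\Lambda\ge\max\{\log n,k,\Lambda_0\}$, where $\Lambda_0$ is sufficiently large in terms of $D$, $\rho$ and the true HMM. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $D$ and $\rho$. A quantity is *negligible* if it is at most $e^{-\Omega(\Lambda^2)}$, and $\approx$ denotes equality up to a negligible error. A scalar or matrix function *has degree $q$ on $K$* if, uniformly on $K$, it differs negligibly from a polynomial of degree at most $q$. This polynomial may depend on the data.

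The next two lemmas say that the $r$-th singular value has vanished well after time $T_r$ and is likely to be intact well before it.

**Lemma 5** *With probability at least $1-\frac12e^{-\Lambda}$, the following hold for all $\theta\in\Theta$, $0\le s\le t\le n$ and $r\le\rho+1$:*

(i) *$\|M_{s,t}(\theta)\|\le e^{O(\Lambda)}$.*

(ii) *If $t-s\ge\Lambda^2T_r(\theta)$, then $\sigma_r(M_{s,t}(\theta))$ is negligible.*

**Proof** Part (i) follows from (2), Markov's inequality and $n\le e^\Lambda$.

For (ii), fix $r,s,t$ and a value $T\le(t-s)/\Lambda^2$ of $T_r$. On $K=\{\theta:T_r(\theta)=T\}$ we have $a_r(\theta,t-s)\le\sqrt{k\ell}\,2^{-\Lambda^2}$. By (3), outside an event of negligible probability, all $r\times r$ minors of $M_{s,t}$ are negligible at the $e^{O(\Lambda)}$ many $rn$-nodes of $K$. By Lemma 1 they are negligible on $K$. Now use $\sigma_r(M)^r\le\|\wedge^rM\|$ and a union bound over $r,s,t,T$. ■

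On this event, Lemma 3 shows that negligible changes in the factors of $M_{s,t}$ have a negligible effect. In particular we have the following *product rule*. If $[s,t]\subset[0,n]$ is cut into $h$ intervals whose matrices have degree $q$ on $K$, then $M_{s,t}$ has degree $hq$ on $K$.

**Lemma 6** *There is $\gamma\in[\Lambda^{-O(1)},1]$ such that for all $\theta$, all $r\le\rho$ and all integers $s,W\ge0$,*
$$\Pr\big[\sigma_r(M_{s,t})<\gamma\text{ for some }t\in[s,s+W]\ \big|\ X_1,\dots,X_s\big]\le\frac{W}{\gamma\,T_r(\theta)}.$$

This is where irreducibility is used. The proof is given in the appendix.

## 3. Overfitting by Hidden Markov Models

The following proposition says that a short list of models, fixed before the data are seen, nearly attains the maximal likelihood.

**Proposition 7** *There is a constant $C=C(D,\rho)\ge1$ with the following property. If $T_{\rho+1}\le\Lambda$ on $\Theta$, then there is a nonrandom set $F^*\subset\Theta$ of at most $\Lambda^C$ points such that, with probability at least $1-e^{-\Lambda}$,*
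$$\sup_{\theta\in\Theta}|M_{0,t}(\theta)|\le1+2\sum_{\theta\in F^*}|M_{0,t}(\theta)|\qquad\text{for all }t\le n.$$

The hypothesis always holds for $\rho=k$. The case $\rho=1$ will be needed in Section 4.2.

**Proof** We work on the event of Lemma 5 and prove the following statement by downward induction on $r$.

> $S(r)$: There is a nonrandom partition of $\Theta$ into $\Lambda^{O(1)}$ cells on which $T_1,\dots,T_{\rho+1}$ are constant, such that, outside an event of negligible probability, every $M_{s,t}$ with $t\le n$ and $t-s\le T_r$ has degree $\Lambda^{O(1)}$ on each cell.

Each time scale takes $O(\Lambda)$ values, and $M_{s,t}$ is a polynomial of degree at most $t-s$. This gives $S(\rho+1)$. The step from $S(r+1)$ to $S(r)$ occupies Sections 3.1 and 3.2.

Given $S(1)$, the matrix $M_{0,t}$ has degree $\Lambda^{O(1)}$ on each cell for every $t\le n$. For $t<\Lambda^2T_1$ this is the product rule, and for larger $t$ the matrix is negligible by Lemma 5. Let $F^*$ be the union of the corresponding nodes of all cells, and apply Lemma 1. ■

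### 3.1 Cutting the Sample

Assume $S(r+1)$ with degree $q=\Lambda^{O(1)}$, and fix one of its cells $K$. Put
$$L=\Lambda^2T_{r+1},\qquad q_1=2\Lambda^4q,\qquad Q=\Lambda^2q_1,\qquad\nu=2(Q+1)^D+1,\qquad B=4k\nu/\gamma.$$
Then $\Lambda\le B\le\Lambda^{O(1)}$. On $K$, products over intervals of length at most $2\Lambda^2L$ have degree $q_1$. Products over intervals of length at least $L$ have negligible $\sigma_{r+1}$. We call a matrix *well conditioned* if its norm is at most $B^{O(1)}$ and its $r$-th singular value is at least $B^{-O(1)}$.

Let $\eta=B^{-C_0}$, where $C_0$ is a sufficiently large constant. None of the exponents in the conditioning bounds below depends on $C_0$. Partition $K$ by Lemma 2 with parameters $Q,\eta$. Partition each resulting cell $K'$ again in the same way, and let $K''\subset K'$ be one of the final cells. There are $\Lambda^{O(1)}$ such triples $(K,K',K'')$, so it suffices to establish $S(r)$ on $K''$.

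Choose $\theta_*\in K''$, and let $F$ consist of $\theta_*$ and the $Q$-nodes of $K$ and of $K'$. Then $F$ has at most $\nu$ points. We use it to cut the sample in two ways.

*Windows.* Let $e_0=0$, and let $e_{j+1}$ be the first $t>e_j$ such that
$$\|M_{e_j,t}(\theta)\|>B\quad\text{or}\quad\sigma_r(M_{e_j,t}(\theta))<1/B\qquad\text{for some }\theta\in F.$$
By (1) and Lemma 6, given the past at time $e_j$, we have $e_{j+1}-e_j\ge\gamma T_r/(4\nu)$ with probability at least $\frac12$. Outside an event of negligible probability, any $\Lambda^2$ consecutive windows beginning in $[0,n]$ therefore include one of this length. A subinterval of $[0,n]$ of length at most $T_r$ then contains only $\Lambda^{O(1)}$ of the times $e_j$.

*Marks.* Call a multiple $u$ of $L$ a mark if $\|M_{u,u+L}(\theta)\|\le B$ for all $\theta\in F$. By (1), this has conditional probability at least $\frac34$ given the past at time $u$. Outside an event of negligible probability, any $\Lambda^2$ consecutive multiples of $L$ in $[0,n]$ include a mark.

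An interval of length at most $T_r$ thus splits into $\Lambda^{O(1)}$ pieces of two kinds. Those of the first kind have length at most $\Lambda^2L$, so their matrices have degree $q_1$. Those of the second kind are spanned by consecutive marks $u_0<\dots<u_h$ inside a single window $[e_j,e_{j+1}-1]$. By the product rule, it remains to treat one piece of the second kind. Write
$$G_{a,b}=M_{u_a,u_b},\qquad G_a=G_{a-1,a}.$$

We claim that
$$G_{a,b}(\theta)\text{ is well conditioned for all }a<b\text{ and }\theta\in F.\tag{4}$$
Put $e=e_j$. From $M_{e,u_b}=M_{e,u_a}G_{a,b}$ we get $\sigma_r(G_{a,b})\ge B^{-2}$. For the norm, let $U$ be the best rank $r$ approximation of $M_{u_a,u_a+L}$, and put $V=M_{e,u_a}U\approx M_{e,u_a+L}$. Then $\sigma_r(V)\ge1/(2B)$, so $U$ and $V$ have the same row space and $U=UV^\dagger V$. Therefore $G_{a,b}\approx UV^\dagger M_{e,u_b}$. This has norm $O(B^3)$ because $u_a$ is a mark, which proves (4).

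### 3.2 Long Products of Constant Rank

The number $h$ of factors can be a power of $n$, so the product rule no longer suffices. We compress the factors to size $r\times r$ and use nonnegativity to show that they nearly route the hidden chain along $r$ separate tracks. The logarithm of the weight of a track is a sum, and summation does not raise degrees.

**Lemma 8** *The matrix $G_{0,h}$ has degree $\Lambda^{O(1)}$ on $K''$.*

**Proof** We may assume $h\ge4$. The matrices $G_a$ and $G_aG_{a+1}$ have degree $q_1$ on $K$. By (4) and Lemma 1, they are bounded by $B^{O(1)}$ on $K$. They therefore vary by at most $\eta B^{O(1)}$ on $K'$. Consequently, each of their submatrices that is well conditioned at $\theta_*$ is well conditioned throughout $K'$.

*Step 1: Selecting hidden states.* By the Cauchy–Binet formula,
$$\wedge^r(G_aG_{a+1})=\sum_{I}\wedge^r\big(G_a[\cdot,I]\big)\,\wedge^r\big(G_{a+1}[I,\cdot]\big),$$
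where $I$ runs over at most $k^r$ sets of $r$ states. Apply this at $\theta_*$. By (4), for each $1\le a<h$ there is a set $I_a$ such that $G_a[\cdot,I_a]$ and $G_{a+1}[I_a,\cdot]$ are well conditioned at $\theta_*$, and hence on $K'$.

Now let $\theta\in F\cap K'$. Let $U_a$ and $V_a$ have orthonormal columns spanning the column and row spaces of the best rank $r$ approximation of $G_a$. Then $G_{a,b}\approx U_{a+1}C_{a,b}V_b^\top$ for an $r\times r$ matrix $C_{a,b}$, which is well conditioned by (4). By the choice of $I_a$, so are $V_a[I_a,\cdot]$ and $U_{a+1}[I_a,\cdot]$. It follows that, wherever they are defined,
$$G_{a,b}[I_a,I_b],\quad G_{0,a}[\cdot,I_a],\quad G_{a,h}[I_a,\cdot]\quad\text{are well conditioned for }\theta\in F\cap K'.\tag{5}$$

In particular, the nonnegative matrices
$$H_a=G_a[I_{a-1},I_a]\quad(2\le a\le h-1),\qquad J_a=(G_aG_{a+1})[I_{a-1},I_{a+1}]\quad(2\le a\le h-2)$$
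are well conditioned on $K'$. Truncating the Neumann series around $\theta_*$ after $\Lambda^2$ terms shows that $H_a^{-1}$ has degree $Q$ on $K'$. Put $N_a=H_a^{-1}J_a$.

The identity $G=G[\cdot,J]\,G[I,J]^{-1}G[I,\cdot]$ holds whenever $G$ has rank $r$ and the $r\times r$ matrix $G[I,J]$ is invertible. It therefore holds for $G_a$ up to a negligible error. Multiplying these identities gives, on $K'$,
$$G_a\cdots G_b\approx G_a[\cdot,I_a]\;N_a\cdots N_{b-1}\;H_b^{-1}G_b[I_{b-1},\cdot].\tag{6}$$
In the rows $I_{a-1}$ and columns $I_b$, the right side equals $H_aN_a\cdots N_{b-1}$. By (5),
$$\text{all products }N_a\cdots N_b\text{ are well conditioned for }\theta\in F\cap K'.\tag{7}$$

*Step 2: Tracks rarely branch.* For a nonnegative matrix $H$ let $\delta(H)=\sum_i\sum_{j\ne j'}H(i,j)H(i,j')$, and put
$$\delta_a=\sup_{K'}\big(\delta(H_a)+\delta(J_a)\big).$$
We show that
$$\sum_a\delta_a\le B^{O(1)}.\tag{8}$$
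The functions $\delta(H_a)+\delta(J_a)$ have degree $2q_1\le Q$. By Lemma 1, it suffices to bound their sum at each fixed $\theta\in F\cap K'$.

Draw a path $(\xi_0,\dots,\xi_h)$ of hidden states with probability proportional to $\prod_aG_a(\xi_{a-1},\xi_a)$. Let $\alpha_a(i)$ be the $i$-th column sum of $G_{0,a}$, and let $\beta_a(i)$ be the $i$-th row sum of $G_{a,h}$. Then
$$\Pr[\xi_a=i,\ \xi_b=j]=\alpha_a(i)\,G_{a,b}(i,j)\,\beta_b(j)\,/\,|G_{0,h}|.$$
The vector $y_a(i)=G_{a,h}[i,\cdot]/\beta_a(i)$ is the conditional law of $\xi_h$ given $\xi_a=i$. So $y_a(\xi_a)$ is a martingale in the probability simplex. Writing $v_{a,b}=\mathbb E\|y_b(\xi_b)-y_a(\xi_a)\|^2$, we obtain
$$\sum_av_{a,a+1}\le1,\qquad\sum_av_{a,a+2}\le2.$$

By (5), the numbers $\alpha_a(i)$ and $\beta_a(i)$ lie between $B^{-O(1)}$ and $B^{O(1)}$ for $i\in I_a$. Also by (5), the vectors $y_b(j)$ with $j\in I_b$ have mutual distances at least $B^{-O(1)}$.

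Let $i\in I_a$, and let $j,j'\in I_b$ be distinct. The vector $y_a(i)$ has distance at least $B^{-O(1)}$ from one of $y_b(j)$ and $y_b(j')$. Hence
$$\min\{G_{a,b}(i,j),\,G_{a,b}(i,j')\}\le B^{O(1)}v_{a,b}.$$
The larger of the two entries is at most $B^{O(1)}$, so their product is at most $B^{O(1)}v_{a,b}$ too. Summing over $a$, with $b=a+1$ and $b=a+2$, proves (8).

*Step 3: Reduction to monomial matrices.* Let $C_1$ be a sufficiently large constant. Again, the conditioning exponents will not depend on it. By (8), we can split $\{2,\dots,h-2\}$ into $B^{O(1)}$ intervals, each of which is a single index or satisfies $\sum_a\delta_a\le B^{-C_1}$. By the product rule and (6), it suffices to bound the degree of products of consecutive $N_a$ within one interval of the latter kind.

In each row of $H_a$, select the position of the largest entry at $\theta_*$. Throughout $K'$, this entry is at least $B^{-O(1)}$, and its ratio to its value at $\theta_*$ lies in $[\frac12,\frac32]$. The other entries of the row are then at most $B^{O(1)}\delta_a$.

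Let $H_a^0$ consist of the selected entries only. It is close to the well conditioned matrix $H_a$, so it is well conditioned. It is therefore *monomial*: it has exactly one nonzero entry in each row and each column. The positions of these entries do not depend on $\theta$.

Define $J_a^0$ in the same way, and put $N_a^0=(H_a^0)^{-1}J_a^0$. Then on $K'$,
$$\|N_a-N_a^0\|\le B^{O(1)}\delta_a.\tag{9}$$

*Step 4: The degree bound.* Fix a starting index $a_0$ in the interval, and put $W_b=N^0_{a_0}\cdots N^0_b$, with $W_{a_0-1}$ the identity. By (7), (9) and Lemma 3, each $W_b$ is well conditioned on $F\cap K'$.

A nonzero entry of the monomial matrix $W_b$ has the form $e^\psi$, where $\psi$ is a sum of at most $2n$ signed logarithms of selected entries. Truncating the logarithmic series after $\Lambda^2$ terms shows that each summand has degree $Q$ on $K'$. Hence $\psi$ has degree $Q$ on $K'$.

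We have $|\psi|=O(\log B)$ at the nodes of $K'$, and so $|\psi|=O(\nu\log B)$ on $K'$. By the choice of $K''$, this gives $|\psi-\psi(\theta_*)|\le1$ on $K''$. Truncating the exponential series now shows that $W_b$ and $W_b^{-1}$ have degree $\Lambda^2Q$ on $K''$, where they are also bounded by $B^{O(1)}$.

Finally, put $Y_a=W_{a-1}(N_a-N_a^0)W_a^{-1}$. By telescoping,
$$N_{a_0}\cdots N_b=(I+Y_{a_0})\cdots(I+Y_b)\,W_b.$$
On $K''$, each $Y_a$ has degree $\Lambda^{O(1)}$, and $\sum_a\|Y_a\|\le\frac14$ by (9). Replace the $Y_a$ by their approximating polynomials, which changes the product negligibly. Then expand, and discard all terms with more than $\Lambda^2$ factors $Y_a$. These terms have total norm at most $2^{-\Lambda^2}$, and what remains has degree $\Lambda^{O(1)}$. ■

This completes the induction step and the proof of Proposition 7.

### 3.3 The Iterated Logarithm Bound

**Theorem 9** *For all $k$ and $m$ there is a constant $c(k,m)>0$ such that, for every process $f$ generated by a finite HMM over an alphabet of $m$ symbols,*
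$$\limsup_{n\to\infty}\frac{\log\mathrm{LR}_n(\mathcal H_k)}{\log\log n}\le c(k,m)\qquad\text{almost surely.}$$

**Proof** Suppose first that the true HMM is irreducible. For large $n=2^j$, apply Proposition 7 with $D=mk^2$, $\rho=k$ and $\Lambda=\lceil\log n\rceil$. The sum over $F^*$ is a nonnegative supermartingale starting at no more than $k\Lambda^C$. It therefore stays below $k\Lambda^{C+2}$ with probability at least $1-\Lambda^{-2}$. Thus
$$\Pr\Big[\max_{t\le n}\mathrm{LR}_t(\mathcal H_k)>1+2k\Lambda^{C+2}\Big]\le e^{-\Lambda}+\Lambda^{-2}.$$
This is summable over $j$. The Borel–Cantelli lemma gives the claim with $c(k,m)=C(mk^2,k)+2$.

In general, the hidden chain almost surely reaches a recurrent state. Condition on one of the countably many events of positive probability that it is in a given recurrent state $i$ after emitting a given word $x$. The remaining output then has the law $f^i$ of an irreducible HMM, and $f(xy)\ge c'f^i(y)$ for some $c'>0$. Initial distributions are arbitrary, so $\sup_{g\in\mathcal H_k}g(xy)\le\sup_{g\in\mathcal H_k}g(y)$. The first case now applies. ■

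### 3.4 Historical Remarks

Several ingredients above have precedents. Lemma 1 is the classical construction of Fekete points and Auerbach bases. Exterior powers are used to study the purification of quantum trajectories, a subject developed by Maassen and Kümmerer (2006). Step 2 is a finite, quantitative relative of the decomposition of inhomogeneous Markov chains into parts that exchange only finite flow (Blackwell, 1945; Sonin, 2008). An induction that loses a polylogarithmic factor per state appears in work on branching programs of bounded width (Steinberger, 2013; Chattopadhyay et al., 2018).

The formula $N_a=H_a^{-1}J_a$ is a form of the skeleton decomposition. It is also an instance of the learning equations of Thon and Jaeger (2015, Proposition 33), with hidden states in place of indicative and characteristic words. The proof thus replaces the oversized HMM, at each time scale, by a smaller operator model with signed entries.

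## 4. Determining the Model Size

Given a penalty $\mathrm{pen}(n,k)$, the penalized likelihood estimate $\hat k_n$ is the least maximizer of
$$\sup_{g\in\mathcal H_k}\log g(X_1\cdots X_n)-\mathrm{pen}(n,k).$$
Equivalently, it maximizes $\log\mathrm{LR}_n(\mathcal H_k)-\mathrm{pen}(n,k)$. It is *strongly consistent* if almost surely it equals the order for all large $n$. In Sections 4.1 and 4.2, $f$ is a stationary ergodic HMM process of order $k_0$. Note that $\mathrm{LR}_n(\mathcal H_{k_0})\ge1$.

### 4.1 The Minimal Penalty for Hidden Markov Models

It is known that models with too few states lose linearly in log-likelihood (cf. Gassiat and Boucheron, 2003). We include a short proof.

**Lemma 10** *If $k<k_0$, then $\limsup_n\frac1n\log\mathrm{LR}_n(\mathcal H_k)<0$ almost surely.*

**Proof** Under each $f^i$, the word frequencies converge to $f$. Under a $k$-state HMM $\theta$, from any initial state, they converge to an element of $\mathcal H_k$, which differs from $f$. These laws on infinite sequences are therefore mutually singular, and so $a_1(\theta,T)\to0$ as $T\to\infty$.

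The condition $a_1(\theta,T)<\frac12$ is open in $\theta$. Compactness and submultiplicativity thus show that $\sup_\theta a_1(\theta,n)$ decays exponentially. By (3) and Lemma 1, applied in degree $n$, so does $\mathbb E\,\mathrm{LR}_n(\mathcal H_k)^{1/2}$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ■

**Theorem 11** (i) *Let the maximization run over $k\le k_{\max}$ for any fixed $k_{\max}\ge k_0$. Then $\hat k_n$ is strongly consistent if $\mathrm{pen}(n,k)=o(n)$ for all $k$ and*
$$\liminf_{n\to\infty}\frac{\mathrm{pen}(n,k)-\mathrm{pen}(n,k-1)}{\log\log n}>c(k,m)\qquad\text{for all }k\ge2.$$

(ii) *If $\mathrm{pen}(n,2)-\mathrm{pen}(n,1)=o(\log\log n)$ and $k_{\max}\ge2$, then $\hat k_n$ is not strongly consistent for fair coin tossing.*

**Proof** Part (i) combines Theorem 9 and Lemma 10.

Part (ii) is the classical argument for Markov chains. Let $\Sigma=\{-1,1\}$. The class $\mathcal H_2$ contains all binary Markov chains. Hence $\log\mathrm{LR}_n(\mathcal H_2)-\log\mathrm{LR}_n(\mathcal H_1)$ is at least $n-1$ times the empirical mutual information of $(X_t,X_{t+1})$. By Pinsker's inequality this is at least $(n-1)\hat c_n^2/2$, where $\hat c_n$ is the empirical covariance. The law of the iterated logarithm, applied to $X_t$ and to the independent signs $X_tX_{t+1}$, gives $\limsup n\hat c_n^2/(2\log\log n)=1$. So almost surely $\hat k_n\ne1$ infinitely often. ■

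### 4.2 The Bayesian Information Criterion

The transition and emission rows of a $k$-state HMM have $p_k=k(k+m-2)$ free parameters. BIC uses the penalty $\frac12p_k\log n$. Theorem 11 already shows that it is consistent under a prior bound. We now remove the bound.

**Theorem 12** *For every stationary ergodic HMM process over a finite alphabet, the BIC estimate, with the maximization taken over all $k\ge1$, is strongly consistent.*

We use the following inequality (Krichevsky and Trofimov, 1981; Davisson et al., 1981), which also underlies the earlier $\log n$ bounds. Let $\Pi_s$ be the Dirichlet distribution on $s$ letters with all parameters equal to $\frac12$. For every probability vector $v$ and all counts with $n_1+\dots+n_s\le n$,
$$\prod_jv_j^{n_j}\le R(s,n)\int\prod_jw_j^{n_j}\,d\Pi_s(w),\qquad R(s,n)=\frac{\Gamma(\frac12)\,\Gamma(n+\frac s2)}{\Gamma(\frac s2)\,\Gamma(n+\frac12)}\le\frac{2(n+s)^{(s-1)/2}}{\Gamma(\frac s2)}.\tag{10}$$

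**Proof** In this proof, constants may depend on $f$ and $m$, but not on $k$ or $n$. Put
$$j_0=p_{k_0}+8,\qquad C=C(j_0m,1),\qquad k_1=100\,Cj_0m.$$
Theorem 9 and Lemma 10 exclude all $k\le k_1$ other than $k_0$. For large $n$, every $k>n$ loses against $k=1$, whose maximal log-likelihood is at least $-n\log m$. It remains to show that almost surely, for all large $n$,
$$\mathrm{LR}_n(\mathcal H_k)<n^{(p_k-p_{k_0})/2}\qquad\text{for }k_1<k\le n.\tag{11}$$

*Large $k$.* The quantity $|A_x|$ is a sum, over hidden paths, of monomials in the transition and emission probabilities. Applying (10) to every row gives
$$\mathbb E\,\mathrm{LR}_n(\mathcal H_k)\le k\,R(k,n)^kR(m,n)^k\le n^{p_k/2}\exp\big(-\tfrac12k^2\log k+O(k^2)\big).$$
For $k\ge\sqrt{\log n}$, the last factor is eventually smaller than any fixed power of $1/n$. Markov's inequality and the Borel–Cantelli lemma give (11) in this range.

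*Intermediate $k$.* Let $k_1<k<\sqrt{\log n}$. Let $\theta\in\mathbb R^{j_0m}$ consist of the emission rows of the first $j_0$ states, and let $\phi$ consist of all other transition and emission rows. For fixed $\phi$, the matrices $A_z$ are affine in $\theta$. Let $\Pi$ be the product of the Dirichlet distributions on the rows of $\phi$. Applying (10) to these rows only, we get
$$\mathrm{LR}_n(\mathcal H_k)\le O\big(n^{(p_k-j_0)/2}\big)\int Z(\phi)\,d\Pi(\phi),\qquad Z(\phi)=\sup_\theta|M_{0,n}(\theta,\phi)|.\tag{12}$$

Put $\bar Z=\min\{Z,e^{(\log n)^3}\}$. By (2) with $D=mk^2$, the functions $Z$ and $\bar Z$ coincide with probability at least $1-n^{-2}$. We will show that
$$\mathbb E\int\bar Z\,d\Pi=O(kn).\tag{13}$$
The integral in (12) is then at most $n^3$, for all $k$ in the range, with probability $1-O(n^{-2}\log n)$. By the choice of $j_0$ and the Borel–Cantelli lemma, this implies (11).

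To prove (13), let $\Lambda=\lfloor n^{1/C}\rfloor$ and $\epsilon=\Lambda^{-1/4}$. Call $\phi$ *regular* if there is a state $j>j_0$ whose emission row, row of $P$ and column of $P$ have all entries at least $\epsilon$.

For regular $\phi$ and any $\theta$, the entries of $PE_zP$ lie in $[\epsilon^3,1]$. For a word $y$ of even length $T$, the product $A_y$ consists of $T/2$ such factors alternating with diagonal matrices. In the path measure of this product, the transition at such a factor $S$ has the form
$$\frac{S(i,i')\beta(i')}{\sum_{i''}S(i,i'')\beta(i'')}\ \ge\ \epsilon^3\frac{\beta(i')}{\sum_{i''}\beta(i'')},$$
where $\beta$ is the vector of row sums of the remaining product. By Doeblin's coupling, any two nonzero rows of $A_y$ are, after normalization, within total variation distance $(1-\epsilon^3)^{T/2}$. Therefore $\sigma_2(A_y)\le2(1-\epsilon^3)^{T/2}|A_y|$, and
$$a_2(\theta,T)\le2(1-\epsilon^3)^{T/8}\sqrt{k\ell}.$$
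For large $n$ this gives $T_2\le\Lambda$. Proposition 7 with $\rho=1$ now yields
$$\mathbb E\bar Z(\phi)\le1+2k\Lambda^C+e^{(\log n)^3-\Lambda}=O(kn).$$

If $\phi$ is not regular, at least $(k-j_0)/2\ge k/4$ of its entries are smaller than $\epsilon$. The product of all its entries, each raised to the power $-\frac14$, is then at least $\epsilon^{-k/16}$. A row of length $s$ contributes the factor
$$\frac{\Gamma(s/2)\,\Gamma(1/4)^s}{\Gamma(s/4)\,\Gamma(1/2)^s}$$
to the $\Pi$-expectation of this product. By Markov's inequality and $k<\sqrt{\log n}$, the irregular $\phi$ have mass at most
$$\Lambda^{-k/64}e^{O(k^2\log k)}\le n^{-k/(100C)}\le n^{-j_0m}$$
for large $n$. On the other hand, (2) gives $\mathbb EZ(\phi)\le2k(n+1)^{j_0m}$ for every $\phi$. The irregular $\phi$ thus contribute $O(k)$, and (13) follows. ■

### 4.3 The Minimal Penalty for Observable Operator Models

Let $\hat d_n$ be the penalized likelihood estimate over the classes $\mathcal O_d$, $d\ge1$. Lemma 8 rests on the fact that nonnegative operators can store information for a long time only by permuting tracks. An OOM can store it in a rotation, as the probability clock does (Jaeger, 2000). The angle of this rotation can be tuned to the data.

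**Theorem 13** (i) *With $\mathrm{pen}(n,d)=4md^3\log n$, the estimate $\hat d_n$ is strongly consistent for the rank of every stationary ergodic process of finite rank.*

(ii) *For fair coin tossing,*
$$\Pr\big[\log\mathrm{LR}_n(\mathcal O_3)\ge\tfrac1{320}\log n\big]\to1.$$
*Consequently, if $\mathrm{pen}(n,3)-\mathrm{pen}(n,1)=o(\log n)$, then the probability of selecting the correct rank tends to zero.*

**Proof** (i) Let $d_0$ be the rank of $f$. The bounded functions $g\mapsto g(x)$ on $\mathcal O_d$, for $x\in\Sigma^n$, are polynomials of degree $n+2$ in at most $2md^2$ parameters. By Lemma 1 there is a set $F_d\subset\mathcal O_d$ of at most $(n+3)^{2md^2}$ processes such that
$$\sup_{g\in\mathcal O_d}g(x)\le2\sum_{g\in F_d}g(x)\qquad\text{for all }x\in\Sigma^n.\tag{14}$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $\mathrm{LR}_n(\mathcal O_d)\le n^{4md^2}$ for all $d$, once $n$ is large. Since $d^3-d_0^3>d^2$ for $d>d_0$, this excludes overestimation.

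To exclude $d<d_0$, choose words $x_j,y_i$ such that the $d_0\times d_0$ matrix $\Phi=[f(x_jy_i)]$ is invertible. Let $l$ be a positive bound on the lengths of the $y_i$. Define
$$\hat\Phi(i,j)=\frac1n\sum_{t\le n-l}\mathbf 1\{X_1\cdots X_t\text{ ends with }x_j\}\,\mathbf 1\{X_{t+1}X_{t+2}\cdots\text{ begins with }y_i\}.$$
By ergodicity, the event $\mathcal E_n=\{\sigma_{d_0}(\hat\Phi)\ge\frac12\sigma_{d_0}(\Phi)\}$ almost surely holds for all large $n$.

Under $g\in\mathcal O_d$, replacing the second indicator by $g(y_i|X_1\cdots X_t)$ gives a matrix of rank at most $d$. Each entry of the difference is a sum of $l$ martingales with increments at most $1/n$. By Azuma's inequality, $g(\mathcal E_n)$ is exponentially small, uniformly in $g\in\mathcal O_d$. By (14), so is $\mathbb E[\mathrm{LR}_n(\mathcal O_d)\mathbf 1_{\mathcal E_n}]$. Hence $\mathrm{LR}_n(\mathcal O_d)$ almost surely decays exponentially.

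(ii) The probability bound is proved in the appendix. The consequence follows because $\mathcal O_1$ consists of the i.i.d. processes, for which $\mathrm{LR}_n$ is bounded in probability. ■

## 5. Conclusion

An oversized HMM gains at most a multiple of $\log\log n$ in log-likelihood over the true model, while an oversized OOM can gain a multiple of $\log n$. Both rates are attained, and they are the minimal orders of consistent penalties for the two model classes. In particular, BIC is strongly consistent for every stationary ergodic HMM process over a finite alphabet, without any bound on the order.

The results have some limits. They are asymptotic, and our constant $c(k,m)$ grows quickly with $k$. The $\log\log n$ penalty of Theorem 11 uses a prior bound on the order. All statements concern the exact maximal likelihood, which is in general hard to compute (Abe and Warmuth, 1992). Finally, we have not treated continuous emissions, and we have not determined whether the particular constant used by BIC suffices for OOMs.

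## Appendix

**Proof** [of Lemma 6] Let $b_i(s)$ be the weight of $f^i$ in the conditional law of the future at time $s$, that is, the filtered probability of hidden state $i$. By irreducibility there is $\kappa\in(0,1)$ such that, for any initial distribution, any past and any $i$, the conditional expectation of $b_i$ is at least $2\kappa$ at some time within the next $\ell$ steps. At that time, $b_i\ge\kappa$ with conditional probability at least $\kappa$. Put
$$\gamma_1=(4k+4\ell)^{-2\rho},\qquad p=\frac1{16k\ell},\qquad\gamma=\min\Big\{\kappa\gamma_1\Big(\frac p{4k}\Big)^2,\ \frac{\kappa^2}{8\ell^2\log(2/p)}\Big\}.$$
Then $\gamma\ge\Lambda^{-O(1)}$. The claim is trivial if $W=0$ or $T_r<4\ell W$, so assume otherwise. Let $T=T_r/2$, so that $a_r(\theta,T)>\frac12$.

We first show that the $r$-th singular value can survive until time $T$. Let
$$Y=\{y\in\Sigma^T:\sigma_r(A_y)\ge\gamma_1\mu(y)\}.$$
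For $y\notin Y$, the summand in $a_r$ is at most $\gamma_1^{1/(2r)}(|A_y|+\mu(y))$, and these terms add up to at most $\frac14$. The remaining terms add up to at most $\sqrt{k\mu(Y)}$. Thus $\mu(Y)\ge1/(16k)$, and $f^{i_0}(Y)\ge p$ for some $i_0$. For the moment, let $f^{i_0}$ take the place of $f$, also in the definition of $M_{s,t}$. Then
$$\Pr[\sigma_r(M_{0,T})\ge\gamma_1]\ge p.$$

Let $t^*$ be the first time $t$ such that $\sigma_r(M_{s,t})<\gamma/\kappa$ for some $s\le t$. By (1), outside an event of probability $p/2$, all matrices $M_{0,s}$ and $M_{t^*,u}$ have norm at most $4k/p$. In that case $t^*\le T$ implies
$$\sigma_r(M_{0,T})<(4k/p)^2\gamma/\kappa\le\gamma_1.$$
Therefore $\Pr[t^*>T]\ge p/2$.

Call a word $y$ of length at most $W$ *$i$-bad* if $\sigma_r(A_y)<\gamma f^i(y)$. Let $\beta_i$ be the $f^i$-probability of having an $i$-bad prefix. The interval $[0,T]$ contains $R\ge T_r/(8\ell W)$ consecutive stretches of length $W+\ell$. In each of them, whatever the past, there is with probability at least $\kappa^2\beta_i$ a time with $b_i\ge\kappa$ that is followed by an $i$-bad word. This forces $t^*\le T$. Hence $(1-\kappa^2\beta_i)^R\ge p/2$, and
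$$\sum_i\beta_i\le\frac{\ell\log(2/p)}{\kappa^2R}\le\frac W{\gamma T_r}.$$

Now return to $f$ and fix a history $x$. The minimal words $y$ of length at most $W$ with $\sigma_r(A_y)<\gamma f(y|x)$ form a prefix-free set. Each of them is $i$-bad for an $i$ that maximizes $f^i(y)$, and $f(y|x)\le f^i(y)$ for this $i$. Their total conditional probability is therefore at most $\sum_i\beta_i$. ■

**Proof** [of Theorem 13 (ii)] Let $\Sigma=\{-1,1\}$ and $\epsilon^2=(\log n)/(4n)$, and let $R_\varphi$ be the plane rotation by $\varphi$. Define $\sigma=\omega^\top=(1,0,0)$ and
$$\tau_z=\frac12\begin{pmatrix}1&0\\0&R_\varphi\end{pmatrix}\begin{pmatrix}1&\epsilon z&0\\\epsilon z&1&0\\0&0&\sqrt{1-\epsilon^2}\end{pmatrix}.$$
This is the standard description of a rotating two-level quantum system under weak measurement. Write $(Z_t,w_t)=2^t\tau_{X_t}\cdots\tau_{X_1}\omega$ with $w_t\in\mathbb R^2$. With $S=\mathrm{diag}(1,\sqrt{1-\epsilon^2})$ and $\mathbf e=(1,0)^\top$, we have
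$$Z_t=Z_{t-1}+\epsilon X_t\,\mathbf e^\top w_{t-1},\qquad w_t=R_\varphi(Sw_{t-1}+\epsilon X_tZ_{t-1}\mathbf e).$$
By induction,
$$Z_t>0,\qquad Z_t^2-\|w_t\|^2=(1-\epsilon^2)^t.\tag{15}$$
Also $\sigma(\tau_1+\tau_{-1})=\sigma$. These operators therefore define a process $g_\varphi\in\mathcal O_3$, with likelihood ratio $Z_t$.

Take $N=\lceil n^{3/8}\rceil$ equally spaced angles in $[\pi/3,2\pi/3]$. We show that the average of the $g_\varphi$ is close to $f$ on words of length $n$, and that $Z_n\ge n^{1/320}$ with high probability under each $g_\varphi$. Together these prove the claim.

*The average is close to $f$.* For two angles $\varphi,\varphi'$, put $a_t=\mathbb E_f[Z_tZ_t']$ and $C_t=\mathbb E_f[w_tw_t'^\top]$. Let $\mathcal U(C)=R_\varphi CR_{\varphi'}^\top$, which is an isometry in the Frobenius norm. Then
$$a_t=a_{t-1}+\epsilon^2C_{t-1}(1,1),\qquad C_t=\mathcal U\big(SC_{t-1}S+\epsilon^2a_{t-1}\mathbf e\mathbf e^\top\big).$$
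By (15), $\|C_t\|_F\le a_t$. Hence $a_t\le(1+\epsilon^2)^t\le n^{1/4}$ for $t\le n$.

If $\varphi\ne\varphi'$, the eigenvalues $e^{i(\pm\varphi\pm\varphi')}$ of $\mathcal U$ have distance $\Omega(1/N)$ from $1$. There is thus a matrix $Y=\mathcal U(Y+\mathbf e\mathbf e^\top)$ with $\|Y\|_F=O(N)$. For $\tilde C_t=C_t-\epsilon^2a_tY$ the recursion becomes
$$\tilde C_t=\mathcal U(\tilde C_{t-1})+\mathcal U(SC_{t-1}S-C_{t-1})-\epsilon^2(a_t-a_{t-1})Y.$$
Using $\|SCS-C\|_F\le\epsilon^2\|C\|_F$, we get
$$\|\tilde C_t\|_F\le(1+\epsilon^2)\|\tilde C_{t-1}\|_F+2\epsilon^4n^{1/4}\|Y\|_F.$$
It follows that $\|C_t\|_F=O(\epsilon^2N\sqrt n)$, and so $|a_n-1|=O(n^{-1/8}\log^2n)$.

The $\chi^2$-divergence of the average from $f$ is the mean of $a_n-1$ over all pairs of angles. It is therefore at most $n^{1/4}/N+O(n^{-1/8}\log^2n)$, and the total variation distance tends to zero.

*The ratio is large under $g_\varphi$.* Under $g_\varphi$, the sequence $1/Z_t$ is a martingale. With probability at least $1-n^{-1/32}$, we thus have $Z_t\ge n^{-1/32}$ for all $t$. By (15), the vectors $u_t=w_t/Z_t$ then satisfy $\|u_t\|^2\ge1-n^{-1/16}$ for $t\ge n/2$. Furthermore $u_{t+1}=R_\varphi u_t+O(\epsilon)$, and
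$$(\mathbf e^\top u)^2+(\mathbf e^\top R_\varphi u)^2\ge(1-|\cos\varphi|)\|u\|^2\ge\tfrac12\|u\|^2.$$
For large $n$, the sum $V_t=\epsilon^2\sum_{s<t}(\mathbf e^\top u_s)^2$ therefore satisfies $V_n\ge n\epsilon^2/10=(\log n)/40$ on this event.

Since $\frac12(\sqrt{1+v}+\sqrt{1-v})\le e^{-v^2/8}$ for $|v|\le1$, the sequence $Z_t^{-1/2}e^{V_t/8}$ is a supermartingale under $g_\varphi$. Its value at time $n$ is at most $n^{1/640}$ with probability at least $1-n^{-1/640}$. On the intersection of the two events,
$$\log Z_n\ge\frac{V_n}4-\frac{\log n}{320}\ge\frac{\log n}{320}.$$
All bounds are uniform in $\varphi$. ■

## References

N. Abe and M. K. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9:205–260, 1992.

D. Blackwell. Finite non-homogeneous chains. *Annals of Mathematics*, 46(4):594–599, 1945.

O. Cappé, E. Moulines, and T. Rydén. *Inference in Hidden Markov Models*. Springer, 2005.

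E. Chattopadhyay, P. Hatami, O. Reingold, and A. Tal. Improved pseudorandomness for unordered branching programs through local monotonicity. In *Proceedings of the 50th ACM Symposium on Theory of Computing (STOC 2018)*, 2018.

Y. Chen, C.-D. Fuh, and C.-L. M. Kao. Determine the number of states in hidden Markov models via marginal likelihood. *Journal of Machine Learning Research*, 26(58):1–59, 2025.

I. Csiszár and P. C. Shields. The consistency of the BIC Markov order estimator. *The Annals of Statistics*, 28(6):1601–1619, 2000.

L. D. Davisson, R. J. McEliece, M. B. Pursley, and M. S. Wallace. Efficient universal noiseless source codes. *IEEE Transactions on Information Theory*, 27(3):269–279, 1981.

L. Finesso. *Consistent Estimation of the Order for Markov and Hidden Markov Chains*. PhD thesis, University of Maryland, 1990.

E. Gassiat and S. Boucheron. Optimal error exponents in hidden Markov models order estimation. *IEEE Transactions on Information Theory*, 49(4):964–980, 2003.

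E. Gassiat and C. Keribin. The likelihood ratio test for the number of components in a mixture with Markov regime. *ESAIM: Probability and Statistics*, 4:25–52, 2000.

E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59(2):1115–1128, 2013.

H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398, 2000.

G. Khalil and T. Leung. Model order selection for overparameterized hidden Markov models. arXiv:2611.38469, 2026.

J. C. Kieffer. Strongly consistent code-based identification and order estimation for constrained finite-state model classes. *IEEE Transactions on Information Theory*, 39(3):893–902, 1993.

R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27(2):199–207, 1981.

L. Lehéricy. Consistent order estimation for nonparametric hidden Markov models. *Bernoulli*, 25(1):464–498, 2019.

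C.-C. Liu and P. Narayan. Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures. *IEEE Transactions on Information Theory*, 40(4):1167–1180, 1994.

H. Maassen and B. Kümmerer. Purification of quantum trajectories. In *Dynamics & Stochastics*, volume 48 of *IMS Lecture Notes–Monograph Series*, pages 252–261, 2006.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316:573–577, 1993.

G. Schwarz. Estimating the dimension of a model. *The Annals of Statistics*, 6(2):461–464, 1978.

I. M. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. In *Markov Processes and Related Topics*, volume 4 of *IMS Collections*, pages 1–15, 2008.

J. Steinberger. The distinguishability of product distributions by read-once branching programs. In *Proceedings of the 28th IEEE Conference on Computational Complexity (CCC 2013)*, 2013.

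M. Thon and H. Jaeger. Links between multiplicity automata, observable operator models and predictive state representations — a unified learning framework. *Journal of Machine Learning Research*, 16:103–147, 2015.

R. van Handel. On the minimal penalty for Markov order estimation. *Probability Theory and Related Fields*, 150:709–738, 2011.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133(1):167–178, 1968.
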